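\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\MCov}{MCov}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title[Weak transport for state-dependent Lagrangians]{Static and dynamic weak optimal transport for state-dependent Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We identify semimartingale transport with running cost $L(t,x,v)+\frac\lambda2|\sigma|^2-\beta\Tr\sigma$ with a weak transport problem whose cost is given by a semilinear heat equation, for Lagrangians $L$ of quadratic growth that need not be convex in $x$. For $\beta>0$ the optimal process exists, is unique in law, and is the image of a Brownian motion with drift under gradients of convex functions. The barycentric Benamou--Brenier formulas of Guo, Nilsson and Wiesel and the Schr\"odinger--Bass bridge both correspond to $L=\alpha|v|^2$.
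\end{abstract}

\maketitle

\section{Introduction and main results}

Throughout, the marginals $\mu$ and $\nu$ belong to $\mc P_2(\R^d)$, the probability measures of finite variance, and $\Pi(\mu,\nu)$ is the set of their couplings. In weak optimal transport \cite{GRST17} the cost of a coupling $\pi$ may depend nonlinearly on its conditional laws $\pi_x$. Our starting point is the problem
\begin{equation}\label{eq:WOT}
\overline{\mc T}^{\alpha,\beta}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\alpha|\mean(\pi_x)-x|^2-\beta\MCov(\pi_x,\gamma)\,\mu(\dd x),\tag{WOT}
\end{equation}
where $\alpha>0$, $\beta\ge0$, $\gamma$ is the standard Gaussian law, and $\MCov(\rho,\eta)$ is the largest value of $\E\ip{Z}{Z'}$ with $Z\sim\rho$ and $Z'\sim\eta$. For $\beta=0$ this is the barycentric problem of \cite{GRST17,GJ20}. For $\beta>0$ it is the relaxation, studied in \cite{BPRS25}, of the martingale Benamou--Brenier problem \cite{BBHK20}. Guo, Nilsson and Wiesel \cite[Theorems 1 and 2]{GNW25} give the following analogue of the Benamou--Brenier formula \cite{BB00}:
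\begin{equation}\label{eq:GNW}
\overline{\mc T}^{\alpha,\beta}(\mu,\nu)=\inf_{X\in\mc D(\mu,\nu)}\E\Big[\int_0^1\alpha|v_t|^2-\beta\big(\ip{B_t}{v_t}+\Tr\sigma_t\big)\,\dd t\Big].
\end{equation}
Here $\mc D(\mu,\nu)$ consists of the processes $\dd X_t=v_t\,\dd t+\sigma_t\,\dd B_t$ with $X_0\sim\mu$ and $X_1\sim\nu$.

A second identity of this kind has been found since. The Schr\"odinger--Bass bridge \cite{AHL26} minimizes $\frac12\E\int_0^1|v_t|^2+\lambda|\sigma_t-I|^2\,\dd t$ over $\mc D(\mu,\nu)$. Its duality theory and its optimizer are described in \cite{HLM26,HPT26}, and \cite[Theorem 3.1]{HPT26} identifies it with an explicit weak transport problem. In both cases the drift cost does not see the position of the process: \eqref{eq:GNW} rests on Jensen's inequality, and the Schr\"odinger--Bass formulas rest on the link between $\frac12|v|^2$ and relative entropy.

In this note we allow a general Lagrangian. For $\lambda,\beta\ge0$ set
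\begin{equation}\label{eq:DOT}
\mc{BB}(\mu,\nu):=\inf_{X\in\mc D(\mu,\nu)}\E\Big[\int_0^1L(t,X_t,v_t)+\frac\lambda2|\sigma_t|^2-\beta\Tr\sigma_t\,\dd t\Big].\tag{DOT}
\end{equation}
Our standing assumption is that $L:[0,1]\times\R^d\times\R^d\to[0,\infty)$ and $\nabla_{(x,v)}L$ are continuous, that $L$ is strictly convex in $v$, and that for some constant $K$
\begin{equation}\label{eq:L}
|\nabla_{(x,v)}L(t,x,v)|\le K(1+|x|+|v|),\qquad |v|\le K\big(1+|x|+\sqrt{L(t,x,v)}\big).\tag{L}
\end{equation}
No convexity in $x$ is assumed. An example is $L=\alpha|v-b(t,x)|^2+U(t,x)$, with a Lipschitz $C^1$ reference drift $b$ and a $C^1$ potential $U\ge0$ whose gradient grows at most linearly.

To describe the static cost, let
\[
H(t,x,y):=\sup_{v\in\R^d}\big\{\ip{\lambda x-y}{v}-L(t,x,v)\big\}
\]
and consider the equation
\begin{equation}\label{eq:PDE}
\partial_tw_t(y)+\frac{\beta^2}2\Delta w_t(y)+H\big(t,\nabla w_t(y),y\big)=0,\qquad w_1=\phi.
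\end{equation}
The gradient occupies the \emph{state} argument of $H$. We take $\phi$ in the class $\Phi$ of smooth functions such that, for some $\varepsilon\in(0,1)$,
\[
\varepsilon I\le D^2\phi\le\varepsilon^{-1}I\qquad\text{and}\qquad\phi^*(x)\ge\tfrac{\lambda+\varepsilon}2|x|^2-\varepsilon^{-1},
\]
where $\phi^*$ is the convex conjugate. For $\beta>0$, equation \eqref{eq:PDE} has a unique classical solution whose gradient grows at most linearly, and we put $S\phi:=w_0$. As $\beta\downarrow0$ these functions decrease to a finite limit, which defines $S\phi$ for $\beta=0$; see Proposition \ref{prop:PDE}. We now replace the Gaussian integral in the Kantorovich dual of $\MCov(\rho,\gamma)$ by the nonlinear functional $\phi\mapsto S\phi(y)$. With $m_2$ denoting the second moment, define
\begin{align*}
\MCov_y(\rho)&:=\inf_{\phi\in\Phi}\Big\{\int\phi^*\,\dd\rho+S\phi(y)\Big\},\\
\mc C(x,\rho)&:=\frac\lambda2\big(m_2(\rho)-|x|^2\big)+\sup_{y\in\R^d}\big\{\ip xy-\MCov_y(\rho)\big\}.
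\end{align*}

\begin{thm}\label{thm:1}
For all $\lambda,\beta\ge0$ and $\mu,\nu\in\mc P_2(\R^d)$, the value $\mc{BB}(\mu,\nu)$ is finite and
\begin{align*}
\mc{BB}(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\int\mc C(x,\pi_x)\,\mu(\dd x)\\
&=\frac\lambda2\big(m_2(\nu)-m_2(\mu)\big)+\sup_{\phi\in\Phi}\Big\{\int(S\phi)^*\,\dd\mu-\int\phi^*\,\dd\nu\Big\}.
\end{align*}
\end{thm}

For $\beta>0$ we can also describe the optimizer, again without any regularity or ordering of the marginals.

\begin{thm}\label{thm:2}
Let $\lambda\ge0$, $\beta>0$ and $\mu,\nu\in\mc P_2(\R^d)$.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:DOT} has a minimizer $X$, and the law of $(X,B)$ is unique. The process $X$ is Markov, and $\Law(X_0,X_1)$ is the only minimizer of the static problem in Theorem \ref{thm:1}.
\item There is a process $Y$, with $Y_0$ a function of $X_0$, such that
\begin{equation}\label{eq:Ham}
\begin{split}
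\dd X_t&=-\nabla_yH(t,X_t,Y_t)\,\dd t+\sigma_t\,\dd B_t,\\
\dd Y_t&=\nabla_xH(t,X_t,Y_t)\,\dd t+\beta\,\dd B_t.
\end{split}
\end{equation}
For every $t\in(0,1]$ the law of $Y_t$ has a density, and $X_t=\nabla\varphi_t(Y_t)$ a.s.\ for a convex function $\varphi_t:\R^d\to(-\infty,\infty]$.
\end{enumerate}
\end{thm}

In three cases the static cost takes a more familiar form. We write $\mc T_2$ for the squared $2$-Wasserstein distance.

\begin{cor}\label{cor}
\leavevmode
\begin{enumerate}[(a)]
\item If $L=L(t,v)$ and $\lambda=0$, then with $g(y):=\int_0^1\E[H(t,0,y+\beta B_t)]\,\dd t$,
\[
\mc C(x,\rho)=g^*\big(x-\mean(\rho)\big)-\beta\MCov(\rho,\gamma).
\]
In particular,
\begin{equation}\label{eq:local}
\overline{\mc T}^{\alpha,\beta}(\mu,\nu)=\frac{\beta^2d}{8\alpha}+\inf_{X\in\mc D(\mu,\nu)}\E\Big[\int_0^1\alpha|v_t|^2-\beta\Tr\sigma_t\,\dd t\Big].
\end{equation}
\item If $L=L(t,v)$ and $\lambda>0$, then
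\[
\mc C(x,\rho)=\inf_{\eta:\,\mean(\eta)=\mean(\rho)}\Big\{\mc E(x,\eta)+\frac\lambda2\mc T_2(\eta,\rho)\Big\}-\frac{\beta^2d}{2\lambda},
\]
where $\mc E(x,\eta)$ is the infimum of $\E\int_0^1L(t,v_t)\,\dd t$ over predictable $v\in L^2$ with $x+\int_0^1v_t\,\dd t+\frac\beta\lambda B_1\sim\eta$.
\item If $L$ is convex in $(x,v)$ and $\lambda=\beta=0$, then $\mc C(x,\rho)$ is the least action $\int_0^1L(t,z_t,\dot z_t)\,\dd t$ of an $H^1$ path $z$ from $x$ to $\mean(\rho)$.
\end{enumerate}
\end{cor}

Formula \eqref{eq:local} is equivalent to \eqref{eq:GNW}. Indeed, adding $\frac\beta{2\alpha}(1-t)B_t$ to $X_t$ is a bijection of $\mc D(\mu,\nu)$ that changes $(v_t,\sigma_t)$ into $(v_t-\frac\beta{2\alpha}B_t,\ \sigma_t+\frac\beta{2\alpha}(1-t)I)$, and it remains to expand the square. So the term $\ip{B_t}{v_t}$, which is not a function of $X$ and its coefficients, can be traded for a constant. It is remarked in \cite{GNW25} that \eqref{eq:GNW} extends to other convex functions of $v$. Part (a) shows that without the term $\ip{B_t}{v_t}$ the barycentric cost becomes $g^*$, a Gaussian smoothing of $L$ in the dual variable.

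The Schr\"odinger--Bass bridge is the case $L=\frac12|v|^2$, $\beta=\lambda$ of part (b), up to an additive constant. There $\mc E$ is a relative entropy, and $Y/\lambda$ is the F\"ollmer process of \cite{HPT26}. For that cost \cite{HLM26,HPT26} also prove dual attainment in a larger class of potentials, a question we leave aside.

One statement of \cite{GNW25} has to be amended. Theorem 2 there builds an optimizer of \eqref{eq:GNW} from the optimal map of the problem with $\beta=0$. For $d=1$ and $\mu=\nu=\gamma$ this gives a constant process, of cost zero. However, $X_t=X_0+t(\cos\theta-1)X_0+\sin\theta\,B_t$ has cost $\alpha(1-\cos\theta)^2-\beta\sin\theta$, which is negative for small $\theta>0$. By Theorem \ref{thm:2} and the bijection above, the optimizer of \eqref{eq:GNW} is
\[
\E\big[\nabla\varphi_1(Y_0+\beta B_1)\,\big|\,\mc F_t\big]+\frac{1-t}{2\alpha}Y_0 ,
\]
where $Y_0$ and $\varphi_1$ depend on $\alpha$ and $\beta$. This agrees with the static description in \cite[Section 1.1.6]{BPRS25}. Our proofs do not use \cite{GNW25}.

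The classical theory of semimartingale transport \cite{TT13,GL21} asks for superlinear growth in $\sigma\sigma^\top$. The cost in \eqref{eq:DOT} never has this property, and for $\lambda=0<\beta$ it is unbounded below. We therefore first allow jumps and then show that a minimizer has none. The main point is that the conjugate of the shifted value function solves \eqref{eq:PDE}, and that this equation preserves convexity because $H$ is convex in $y$, however $L$ depends on $x$. Conjugating a value function is a known device, both in games with incomplete information \cite{DM96,CR09} and for the Schr\"odinger--Bass cost \cite{AHL26}. We obtain convexity by the maximum principle method of \cite{Kor83,GGIS91}. The compactness argument is in the spirit of \cite{MZ84}, and $Y$ is an adjoint process in the sense of \cite{Bis73}.

\section{Notation}

We abbreviate $\int f\,\dd\rho$ to $\rho(f)$ and denote the convex order by $\preceq_c$. Matrices carry the Hilbert--Schmidt norm, and $\|\cdot\|$ is the norm of $L^2(\PP)$ or $L^2(\PP\otimes\dd t)$. Conjugates and gradients act on the space variable. Positive constants $c,C$ may change from line to line. A continuous function $w$ on $[0,1]\times\R^d$ is called \emph{regular} if it is $C^{1,2}$ on $[0,1)\times\R^d$ and $\nabla w$ is continuous on $[0,1]\times\R^d$ with $|\nabla w_t(y)|\le C(1+|y|)$.

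Filtrations satisfy the usual conditions, and $B$ is a $d$-dimensional $(\mc F_t)$-Brownian motion. The probability space and $B$ are part of the control. A \emph{relaxed process} is given by
\[
X_t=\xi+\int_0^tv_s\,\dd s+M_t ,
\]
where $\xi\in L^2(\mc F_0)$, $v\in L^2(\PP\otimes\dd t)$ is predictable, and $M$ is a c\`adl\`ag square-integrable martingale with $\E[M_0|\xi]=0$. We write $X\in\mc R(\mu)$ if $\xi\sim\mu$, and $X\in\mc R(\mu,\nu)$ if in addition $X_1\sim\nu$. Let $\int\sigma\,\dd B$ be the Kunita--Watanabe projection of $M-M_0$ on $B$, so that $\E\ip{M_1}{B_1}=\E\int_0^1\Tr\sigma_t\,\dd t$. Then $\mc D(\mu,\nu)$ is the set of $X\in\mc R(\mu,\nu)$ with $M=\int\sigma\,\dd B$. The cost in \eqref{eq:DOT} extends to
\[
J(X):=\E\Big[\int_0^1L(t,X_t,v_t)\,\dd t+\frac\lambda2|M_1|^2-\beta\ip{M_1}{B_1}\Big],\qquad V(\mu,\nu):=\inf_{\mc R(\mu,\nu)}J .
\]
Put $\tL(t,x,v):=L(t,x,v)-\lambda\ip xv$ and $\mc A(X):=\int_0^1\tL(t,X_t,v_t)-\beta\Tr\sigma_t\,\dd t$. It\^o's formula gives $\|X_1\|^2=\|\xi\|^2+2\E\int_0^1\ip{X_t}{v_t}\,\dd t+\|M_1\|^2$, and therefore
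\begin{equation}\label{eq:JA}
J(X)=\E[\mc A(X)]+\frac\lambda2\big(m_2(\nu)-m_2(\mu)\big),\qquad X\in\mc R(\mu,\nu).
\end{equation}

Two operations will be used repeatedly. The \emph{mixture} of two elements of $\mc R(\mu)$ lives on the weighted disjoint union of their probability spaces, and its terminal law and cost are the corresponding averages. Also, we may enlarge $\mc F_1$ by an independent uniform variable while keeping $\mc F_t$ for $t<1$.

\section{Preliminary results}

We begin with the Hamiltonian. By \eqref{eq:L} we have $L\le C(1+|x|^2+|v|^2)$ and $|p||v|-L\le K|p|(1+|x|)+K^2|p|^2/4$. Hence, with $p=y-\lambda x$,
\begin{equation}\label{eq:H1}
c|p|^2-C(1+|x|^2)\le H(t,x,y)\le C(1+|p|^2+|p||x|).
\end{equation}
The supremum defining $H$ is attained at a unique point $\hat v(t,x,y)$. Comparison with $v=0$ gives $L(t,x,\hat v)\le L(t,x,0)+|p||\hat v|$, so \eqref{eq:L} yields $|\hat v|\le C(1+|x|+|y|)$. It follows that $\hat v$ is continuous, and by the envelope theorem
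\begin{equation}\label{eq:H2}
\nabla_yH=-\hat v,\qquad\nabla_xH=-\nabla_x\tL(t,x,\hat v),\qquad|\nabla_{(x,y)}H|\le C(1+|x|+|y|).
\end{equation}
The Fenchel gap
\[
\Gamma(t,x,v,y):=\tL(t,x,v)+\ip yv+H(t,x,y)
\]
is nonnegative and tends to infinity as $|y|\to\infty$. It vanishes exactly when $y=-\nabla_v\tL(t,x,v)$, or equivalently $v=\hat v(t,x,y)$.

We shall need three classical consequences of Girsanov's theorem.

\begin{prop}\label{prop:SDE}
Let $\beta>0$ and $Y_t=Y_0+\int_0^tb_s\,\dd s+\beta B_t$, where $Y_0$ is $\mc F_0$-measurable and $b\in L^2(\PP\otimes\dd t)$ is progressive.
\begin{enumerate}[(i)]
\item $\Law(Y)$ is absolutely continuous with respect to $\Law(Y_0+\beta B)$.
\end{enumerate}
If moreover $b_t=\bar b(t,Y_t)$ a.e.\ for a Borel function $\bar b$, then:
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item among such processes, $\Law(Y,B)$ is determined by $\bar b$ and $\Law(Y_0)$;
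\item every square-integrable martingale in the usual augmentation of the filtration of $Y$ has the form $f(Y_0)+\int\sigma\,\dd B$, with $\sigma\in L^2(\PP\otimes\dd t)$ predictable in that filtration.
\end{enumerate}
\end{prop}

For (i) see \cite[Chapter 7]{LS01}, and for (ii) see \cite[Proposition 5.3.10]{KS91}. Part (iii) follows from (i), Blumenthal's zero-one law, and the stability of the representation property under absolutely continuous changes of measure \cite[Section III.5]{JS03}.

Our analysis of \eqref{eq:PDE} uses the following maximum principle.

\begin{lemma}\label{lem:max}
Let $m$ be continuous on $[0,1]\times\R^n$ and $C^{1,2}$ on $[0,1)\times\R^n$, with $|m|\le C(1+|z|^2)$ and $m(1,\cdot)\ge0$. Suppose that
\[
\partial_tm+\Tr(aD^2m)\le C(1+|z|)|\nabla m|
\]
for a constant positive semidefinite matrix $a$. Then $m\ge0$.
\end{lemma}

\begin{proof}
Write $\mc L=\partial_t+\Tr(aD^2)$. For large $\kappa$ the function $\theta=e^{\kappa(1-t)}(1+|z|^2)^2$ satisfies $\mc L\theta<-C(1+|z|)|\nabla\theta|$. If $m+\varepsilon\theta$ takes a negative value, it has a minimum at some $t<1$. At that point $|\nabla m|=\varepsilon|\nabla\theta|$, so $0\le\mc L(m+\varepsilon\theta)<0$, which is impossible. Let $\varepsilon\downarrow0$.
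\end{proof}

Call a regular function a supersolution (subsolution) if the left side of \eqref{eq:PDE} is nonpositive (nonnegative). By \eqref{eq:H2}, Lemma \ref{lem:max} applies to a supersolution minus a subsolution, provided they are ordered at $t=1$. The same is true if $H$ is replaced by a function that is Lipschitz in $x$. We refer to this as \emph{comparison}.

\begin{prop}\label{prop:PDE}
Let $\beta>0$ and $\phi\in\Phi$. Then \eqref{eq:PDE} has a unique regular solution $w$. Each $w_t$ is convex, and
\begin{equation}\label{eq:wbounds}
c|y|^2-C\le w_t(y)\le C(1+|y|^2).
\end{equation}
The solution is nondecreasing in $\beta$, and the lower bound does not depend on $\beta$.
\end{prop}

\begin{proof}
Uniqueness follows by comparison. For existence put $P_sf(y)=\E f(y+\beta B_s)$. We use two standard properties of the heat potential $z_t=\int_t^1P_{s-t}f_s\,\dd s$ of a continuous $f$ with $|f|\le\Lambda(1+|y|^2)$; see \cite[Chapter 1]{Fri64}. First, $z$ and $\nabla z$ are locally H\"older on $[0,1]\times\R^d$, with bounds depending on $f$ only through $\Lambda$. Second, if $f$ is locally H\"older in $y$, uniformly in $t$, then $z$ is $C^{1,2}$ for $t<1$ and $\partial_tz+\frac{\beta^2}2\Delta z=-f$.

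\emph{Step 1: truncation.} Let $q_R(x)=R\sqrt{R^2+|x|^2}-R^2$ and $\chi_R=\nabla q_R$. Then $q_R$ is convex, $0\le q_R\le|x|^2/2$, and $\chi_R$ is $1$-Lipschitz with $|\chi_R(x)|\le|x|\wedge R$. Define
\[
H^R(t,x,y):=\max_{|v|\le R}\big\{-\ip yv-\tL(t,\chi_R(x),v)\big\}.
\]
This function is continuous, Lipschitz in $(x,y)$ uniformly in $t$, and convex in $y$. It tends to $H$ locally uniformly as $R\to\infty$, and
\begin{equation}\label{eq:HR}
-C(1+|x|^2)\le H^R(t,x,y)\le H(t,\chi_R(x),y).
\end{equation}
If $|f|\le1+|y|$, then $|\nabla P_sf|\le Cs^{-1/2}(1+|y|)$. Hence
\[
g\longmapsto P_{1-t}\nabla\phi+\int_t^1\nabla P_{s-t}\big[H^R(s,g_s,\cdot)\big]\,\dd s
\]
is a contraction on continuous vector fields with the norm $\sup e^{-\kappa(1-t)}|g_t(y)|/(1+|y|)$, once $\kappa$ is large. Its fixed point is the gradient of a solution of
\begin{equation}\label{eq:Duhamel}
w^R_t=P_{1-t}\phi+\int_t^1P_{s-t}\big[H^R(s,\nabla w^R_s,\cdot)\big]\,\dd s .
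\end{equation}
By the two properties above, $w^R$ is a regular solution of \eqref{eq:PDE} with $H^R$ in place of $H$.

\emph{Step 2: convexity.} Let $\bar y=(y+y')/2$ and $m(t,y,y')=w^R_t(y)+w^R_t(y')-2w^R_t(\bar y)$. Denote by $x,x',\bar x$ the values of $\nabla w_t^R$ at $y,y',\bar y$, so that $\nabla m=(x-\bar x,x'-\bar x)$. Convexity of $H^R(t,\bar x,\cdot)$ gives
\begin{align*}
\partial_tm&+\frac{\beta^2}2\sum_i(\partial_{y_i}+\partial_{y_i'})^2m=2H^R(t,\bar x,\bar y)-H^R(t,x,y)-H^R(t,x',y')\\
&\le H^R(t,\bar x,y)-H^R(t,x,y)+H^R(t,\bar x,y')-H^R(t,x',y')\le C_R|\nabla m|.
\end{align*}
By Lemma \ref{lem:max} we have $m\ge0$, so $w^R_t$ is convex.

\emph{Step 3: bounds independent of $R$.} Comparison and \eqref{eq:HR} give $w^R\ge\min\phi-C(1-t)$. For an upper bound, take $\varepsilon$ from the definition of $\Phi$ and set
\[
r_t=\varepsilon e^{-\kappa(1-t)},\qquad\bar u_t(x)=\lambda q_R(x)+\frac{r_t}2|x|^2-\Lambda(2-t),\qquad\bar w_t=\bar u_t^* .
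\]
The function $\bar w$ is regular. At $x=\nabla\bar w_t(y)$ we have $y-\lambda\chi_R(x)=r_tx$. So by \eqref{eq:H1} and \eqref{eq:HR},
\[
\partial_t\bar w+\frac{\beta^2}2\Delta\bar w+H^R(t,x,y)\le-\frac{\kappa r_t}2|x|^2-\Lambda+\frac{\beta^2d}{2r_0}+C(1+2r_t|x|^2).
\]
Choose $\kappa=4C$ and then $\Lambda\ge\varepsilon^{-1}+C+\beta^2d/(2r_0)$. Then $\bar w$ is a supersolution, and $\bar u_1\le\phi^*$ gives $\bar w_1\ge\phi$. Thus $w^R\le\bar w\le|y|^2/(2r_0)+2\Lambda$. By convexity, these two bounds imply $|\nabla w^R|\le C(1+|y|)$ uniformly in $R$.

\emph{Step 4: the limit.} The source terms in \eqref{eq:Duhamel} are now bounded by $C(1+|y|^2)$ uniformly in $R$. By the Arzel\`a--Ascoli theorem, $(w^R,\nabla w^R)\to(w,\nabla w)$ locally uniformly along a subsequence. The limit is convex in $y$ and satisfies \eqref{eq:Duhamel} with $H$, so it is a regular solution of \eqref{eq:PDE}.

For small $\delta>0$, \eqref{eq:H1} gives $H(t,\delta y,y)\ge-C$. Hence $\frac\delta2|y|^2-\Lambda(2-t)$ is a subsolution for every $\beta$, and lies below $\phi$ at $t=1$, if $\delta$ is small and $\Lambda$ is large. This proves \eqref{eq:wbounds}. Finally $\Delta w\ge0$, so $w$ is a subsolution for every larger value of $\beta$.
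\end{proof}

The last preparation shows that $\Phi$ is large enough.

\begin{lemma}\label{lem:approx}
For $h\in C_c^\infty(\R^d)$ let $\psi_h(x):=\frac{\lambda+1}2|x|^2+h(x)$. For every $\varepsilon>0$ there is $\phi\in\Phi$ with $|\phi-\psi_h^*|\le\varepsilon$, and hence $|\phi^*-\psi_h^{**}|\le\varepsilon$.
\end{lemma}

\begin{proof}
With $k=\lambda+1$, the function
\[
\frac{|y|^2}{2k}-\psi_h^*(y)=\inf_x\Big\{\frac k2|x-y/k|^2+h(x)\Big\}
\]
is continuous with compact support. If $D^2\psi_h\le CI$, then $\psi_h$ is an infimum of quadratics with Hessian $CI$. So $\psi_h^*$ is a supremum of quadratics with Hessian $C^{-1}I$, and $\psi_h^*-|y|^2/(2C)$ is convex. The mollifications of $\psi_h^*$ therefore belong to $\Phi$ and converge to $\psi_h^*$ uniformly.
\end{proof}

\section{Proofs}

We first solve the relaxed problem.

\begin{lemma}\label{lem:compact}
Let $\lambda,\beta\ge0$. Then $V(\mu,\nu)$ is finite and attained. The function $W(\nu):=V(\mu,\nu)+\frac12m_2(\nu)$ is convex on $\mc P_2(\R^d)$, and its sublevel sets are weakly compact.
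\end{lemma}

\begin{proof}
To see that $\mc R(\mu,\nu)\neq\emptyset$, take an $\mc F_0$-measurable $\zeta\sim\nu$ independent of $\xi$, and set $v_t=\mean(\nu)-\xi$ and $M_t=\zeta-\mean(\nu)$. Convexity follows by taking mixtures.

Let $X\in\mc R(\mu)$ and $\ell^2=\E\int_0^1L(t,X_t,v_t)\,\dd t$. Since $X_t=\E[X_1-\int_t^1v_s\,\dd s\,|\,\mc F_t]$, assumption \eqref{eq:L} gives
\[
\|X_t\|\le\|X_1\|+K(1+\ell)+K\int_t^1\|X_s\|\,\dd s .
\]
By Gronwall's lemma and $\|\xi\|\le\|X_0\|$ we get $\|v\|+\|M_1\|\le C(1+\ell+\|X_1\|)$. As $J(X)\ge\ell^2-\beta\sqrt d\,\|M_1\|$, this yields
\begin{equation}\label{eq:coercive}
\mc I(X):=J(X)+\tfrac12\|X_1\|^2\ge c\big(\|v\|^2+\|M_1\|^2+\|X_1\|^2\big)-C .
\end{equation}
It remains to prove the following claim. If $X^n\in\mc R(\mu)$ and $\mc I(X^n)$ converges in $\R$, then there is $X\in\mc R(\mu)$ with $\mc I(X)\le\lim\mc I(X^n)$ and $X_1^n\to X_1$ in law along a subsequence.

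By \eqref{eq:coercive}, the processes $F^n=\int_0^\cdot v^n_s\,\dd s$ are tight in $C([0,1])$. Orthogonality of increments gives $\E\int_0^{1-h}|M^n_{t+h}-M^n_t|^2\,\dd t\le h\|M_1^n\|^2$, and so
\[
\E\int_0^1\!\!\int_0^1\frac{|M^n_t-M^n_s|^2}{|t-s|^{3/2}}\,\dd s\,\dd t\le4\|M_1^n\|^2 .
\]
Since $H^{1/4}(0,1)$ embeds compactly in $L^2(0,1)$, the $M^n$ are tight in $L^2(0,1)$. By Skorokhod's theorem we may assume that, along a subsequence,
\[
(\xi^n,M_1^n,F^n,B^n,M^n)\to(\xi,Z,F,B,m)\quad\text{a.s.}
\]
By Fatou's lemma, $Z$ and $m$ are square integrable and $F=\int_0^\cdot v_s\,\dd s$ with $v\in L^2(\PP\otimes\dd t)$.

Let $\mc F_t^0$ be generated by $\xi$ and $(F_s,B_s,\int_0^sm_r\,\dd r)_{s\le t}$, with $Z$ added at $t=1$. Let $(\mc F_t)$ be its usual augmentation, and take for $v$ the left derivative of $F$, which is predictable. Independence of increments from the past is preserved in the limit, so $B$ is an $(\mc F_t)$-Brownian motion. Testing against bounded continuous functions of the generators and using the $L^2$ bounds, we obtain
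\[
\E[Z|\xi]=0,\qquad\E\Big[Z-\frac1h\int_t^{t+h}m_r\,\dd r\,\Big|\,\mc F^0_t\Big]=0\quad(0\le t<t+h\le1).
\]
For a.e.\ $t$, both one-sided averages of $m$ converge to $m_t$ in $L^2(\PP)$, and hence $m_t=\E[Z|\mc F_t^0]$. The c\`adl\`ag martingale $M_t=\E[Z|\mc F_t]$ equals $\E[Z|\mc F^0_t]$ outside a countable set of times, so $M=m$ a.e. Thus $X=\xi+F+M$ lies in $\mc R(\mu)$. Almost surely, $X^n_1\to X_1$ and $X^n\to X$ in $L^2(0,1)$.

Fix such an outcome and a subsequence along which $\int L(t,X^n,v^n)\,\dd t$ is bounded. By \eqref{eq:L}, $v^n$ is bounded in $L^2(0,1)$, so it converges weakly to $v$. We have
\[
L(t,X^n,v^n)\ge L(t,X^n,v)+\ip{\nabla_vL(t,X^n,v)}{v^n-v},
\]
and the gradient on the right converges strongly in $L^2(0,1)$. So $\int L\,\dd t$ is lower semicontinuous pathwise. Fatou's lemma now handles the nonnegative terms of $\mc I$, and $\ip{M_1^n}{B_1^n}$ is uniformly integrable. The claim follows.
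\end{proof}

The next lemma connects relaxed processes with \eqref{eq:PDE}.

\begin{lemma}\label{lem:verif}
Let $\beta>0$ and $\phi\in\Phi$, let $w$ solve \eqref{eq:PDE}, and set $u_t^\varepsilon:=(w_t+\frac\varepsilon2|\cdot|^2)^*$ for $\varepsilon\in(0,1)$. Every $X\in\mc R(\mu)$ satisfies
\begin{gather}
\E\big[\mc A(X)+\phi^*(X_1)\,\big|\,\xi\big]\ge(S\phi)^*(\xi),\label{eq:ver1}\\
\E\big[\mc A(X)+\phi^*(X_1)-(S\phi)^*(\xi)\big]\ge\limsup_{\varepsilon\downarrow0}\E\int_0^1\Gamma\big(t,X_t,v_t,\nabla u_t^\varepsilon(X_t)\big)\,\dd t.\label{eq:ver2}
\end{gather}
Moreover, equality holds in \eqref{eq:ver1} for some $X\in\mc R(\mu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:wbounds}, $|u^\varepsilon|\le C(1+|x|^2)$. By convexity, $|\nabla u^\varepsilon|\le C(1+|x|)$, uniformly in $\varepsilon$. The map $\nabla u^\varepsilon_t$ is the inverse of $y\mapsto\nabla w_t(y)+\varepsilon y$, so $u^\varepsilon$ is regular. With $y=\nabla u^\varepsilon_t(x)$ we have
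\[
\partial_tu_t^\varepsilon(x)=-\partial_tw_t(y),\qquad Q:=D^2u_t^\varepsilon(x)=(D^2w_t(y)+\varepsilon I)^{-1}.
\]
Equation \eqref{eq:PDE} becomes $\partial_tu^\varepsilon=\frac{\beta^2}2(\Tr Q^{-1}-\varepsilon d)+H(t,x-\varepsilon y,y)$. Using \eqref{eq:H2} and $|Q^{1/2}\sigma-\beta Q^{-1/2}|^2\ge0$, we find that for all $v$ and $\sigma$
\[
\partial_tu^\varepsilon+\ip yv+\tfrac12\Tr(\sigma^\top Q\sigma)\ge\Gamma(t,x,v,y)-\tL(t,x,v)+\beta\Tr\sigma-C\varepsilon(1+|x|^2).
\]
Apply It\^o's formula to $u_t^\varepsilon(X_t)$ on $[0,T]$, $T<1$. The jump terms and the second-order term from the part of $M$ orthogonal to $B$ are nonnegative by convexity. The stochastic integral is a martingale, because $\sup_t|X_t|$ and $M_1$ are in $L^2$. Condition on $\xi$ and let $T\uparrow1$. Jensen's inequality gives $\E[u_0^\varepsilon(X_0)|\xi]\ge u_0^\varepsilon(\xi)$ and $\E[u_1^\varepsilon(X_1)|\xi]\ge\E[u_1^\varepsilon(X_{1-})|\xi]$. Since $u_1^\varepsilon\le\phi^*$, we obtain
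\begin{multline*}
\E\big[\mc A(X)+\phi^*(X_1)\,\big|\,\xi\big]\\
\ge u_0^\varepsilon(\xi)+\E\Big[\int_0^1\Gamma\big(t,X_t,v_t,\nabla u_t^\varepsilon(X_t)\big)-C\varepsilon(1+|X_t|^2)\,\dd t\,\Big|\,\xi\Big].
\end{multline*}
As $u_0^\varepsilon\uparrow(S\phi)^*$, this proves \eqref{eq:ver1} and \eqref{eq:ver2}.

For equality, let $\xi\sim\mu$ and let $Y_0$ be the least-norm element of $\partial(S\phi)^*(\xi)$. Then $Y_0\in L^2$ and $\nabla w_0(Y_0)=\xi$. Take a weak solution of
\[
\dd Y_t=\nabla_xH\big(t,\nabla w_t(Y_t),Y_t\big)\,\dd t+\beta\,\dd B_t ,
\]
whose drift is continuous with linear growth. Put $X_t=\nabla w_t(Y_t)$. Both processes are continuous on $[0,1]$ and have square-integrable suprema.

For $t<1$ the function $f_t(y)=H(t,\nabla w_t(y),y)$ has the continuous gradient $D^2w\,\nabla_xH+\nabla_yH$. Mollify \eqref{eq:PDE} in space and differentiate it. Then apply It\^o's formula to the mollified $\nabla w$ along $Y$ and remove the mollification. On $[0,1)$ this gives
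\[
\dd X_t=\big(D^2w\,\nabla_xH-\nabla f\big)\dd t+\beta D^2w\,\dd B_t=v_t\,\dd t+\sigma_t\,\dd B_t,
\]
with $v_t=\hat v(t,X_t,Y_t)$ and $\sigma_t=\beta D^2w_t(Y_t)$. Here $v\in L^2$, so $\int\sigma\,\dd B$ has a square-integrable supremum and $\sigma\in L^2$. Hence $X\in\mc R(\mu)$. Finally, $w_t^*(X_t)=\ip{X_t}{Y_t}-w_t(Y_t)$ and $\dd w_t(Y_t)=\ip{X_t}{\dd Y_t}-H\,\dd t$. Therefore
\[
\dd w_t^*(X_t)=\ip{Y_t}{\dd X_t}+(\beta\Tr\sigma_t+H)\,\dd t=(\beta\Tr\sigma_t-\tL)\,\dd t+\ip{Y_t}{\sigma_t\,\dd B_t}.
\]
The last term is a martingale, so equality holds in \eqref{eq:ver1}.
\end{proof}

From now on write $D(\phi):=\mu((S\phi)^*)-\nu(\phi^*)$.

\begin{lemma}\label{lem:dual}
If $\beta>0$, then $\min_{X\in\mc R(\mu,\nu)}\E[\mc A(X)]=\sup_{\phi\in\Phi}D(\phi)$.
\end{lemma}

\begin{proof}
The inequality $\ge$ follows from \eqref{eq:ver1}. For the converse, extend $W$ by $+\infty$ to all finite signed measures, with the topology induced by $C_c^\infty(\R^d)$. By Lemma \ref{lem:compact} its sublevel sets are compact in this Hausdorff topology, hence closed. The Fenchel--Moreau theorem gives
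\[
W(\nu)=\sup_{h\in C_c^\infty}\Big\{\inf_{\nu'}\big[W(\nu')+\nu'(h)\big]-\nu(h)\Big\}.
\]
By \eqref{eq:JA} this reads
\begin{equation}\label{eq:FM}
\min_{\mc R(\mu,\nu)}\E[\mc A]=\sup_{h\in C_c^\infty}\Big\{\inf_{X\in\mc R(\mu)}\E\big[\mc A(X)+\psi_h(X_1)\big]-\nu(\psi_h)\Big\}.
\end{equation}
Fix $h$ and $\varepsilon$. Take $\phi$ from Lemma \ref{lem:approx} and $X$ with equality in \eqref{eq:ver1}. Since $\psi_h$ is continuous and superlinear, Carath\'eodory's theorem and measurable selection provide a kernel $(k_x)$ with $\mean(k_x)=x$ and $k_x(\psi_h)=\psi_h^{**}(x)$. Enlarge $\mc F_1$ and replace $X_1$ by a sample $X_1'$ from $k_{X_1}$. This adds a square-integrable martingale jump at time $1$ and leaves $\mc A(X)$ unchanged. The infimum in \eqref{eq:FM} is thus at most
\[
\E\big[\mc A(X)+\psi_h^{**}(X_1)\big]\le\mu\big((S\phi)^*\big)+\varepsilon .
\]
Also $\nu(\psi_h)\ge\nu(\phi^*)-\varepsilon$. So the expression in braces in \eqref{eq:FM} is at most $D(\phi)+2\varepsilon$.
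\end{proof}

We can now show that a relaxed minimizer is an It\^o process.

\begin{prop}\label{prop:structure}
Let $\beta>0$ and let $X$ minimize $J$ over $\mc R(\mu,\nu)$. Then $X\in\mc D(\mu,\nu)$, and $X$ has the properties in Theorem \ref{thm:2}(ii). Moreover, if $E\in\mc F_0$ is independent of $\xi$, then $E$ is independent of $(X,B)$.
\end{prop}

\begin{proof}
\emph{Step 1: the first variation.} Let $\zeta\in L^2(\mc F_1)$, and let $a\in L^2(\PP\otimes\dd t)$ be predictable with $\E[\zeta-\int_0^1a_t\,\dd t\,|\,\xi]=0$. Put $N_t=\E[\zeta-\int_0^1a_s\,\dd s\,|\,\mc F_t]$. The triple $(\xi,v+\varepsilon a,M+\varepsilon N)$ defines the relaxed process
\[
X_t^\varepsilon=X_t+\varepsilon\,\E\Big[\zeta-\int_t^1a_s\,\dd s\,\Big|\,\mc F_t\Big].
\]
If $\Law(X_1+\varepsilon\zeta)\preceq_c\nu$, then \eqref{eq:ver1} gives $\E[\mc A(X^\varepsilon)]\ge D(\phi)$ for all $\phi\in\Phi$. By Lemma \ref{lem:dual}, it follows that
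\begin{equation}\label{eq:pert}
\E[\mc A(X^\varepsilon)]\ge\E[\mc A(X)].
\end{equation}
Set $R_t=\beta B_t-\int_0^t\nabla_x\tL(s,X_s,v_s)\,\dd s$. By \eqref{eq:L} we may differentiate under the expectation. Using Fubini's theorem and $\E\ip{N_1}{B_1}=\E\ip\zeta{B_1}-\E\int_0^1\ip{a_t}{B_t}\,\dd t$, we get
\begin{equation}\label{eq:var}
\frac{\dd}{\dd\varepsilon}\Big|_{\varepsilon=0}\E[\mc A(X^\varepsilon)]=\E\int_0^1\ip{\nabla_v\tL(t,X_t,v_t)+R_t}{a_t}\,\dd t-\E\ip{R_1}\zeta .
\end{equation}
For $\zeta=0$, \eqref{eq:pert} holds for both signs of $\varepsilon$, so \eqref{eq:var} vanishes. The admissible $a$ then form the orthogonal complement, among predictable processes, of the closed subspace of $\sigma(\xi)$-measurable processes that are constant in time. Hence $\nabla_v\tL+R=-Y_0$ a.e.\ for some $Y_0\in L^2(\sigma(\xi))$. The continuous process $Y:=Y_0+R$ thus satisfies $Y_t=-\nabla_v\tL(t,X_t,v_t)$ a.e. By \eqref{eq:H2},
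\begin{equation}\label{eq:EL}
v_t=-\nabla_yH(t,X_t,Y_t),\qquad\dd Y_t=\nabla_xH(t,X_t,Y_t)\,\dd t+\beta\,\dd B_t .
\end{equation}
By Proposition \ref{prop:SDE}(i), $Y_t$ has a density for $t>0$. For general $(\zeta,a)$, the derivative \eqref{eq:var} now equals $-\E\ip{Y_1}\zeta$.

\emph{Step 2: the terminal time.} Let $\nabla\varphi_1$ be the Brenier map from $\Law(Y_1)$ to $\nu$. Take $\zeta=\nabla\varphi_1(Y_1)-X_1$ and $a_t=\E[\zeta|\xi]$. For $\varepsilon\in[0,1]$, the variable $X_1+\varepsilon\zeta$ is a convex combination of two variables of law $\nu$, so \eqref{eq:pert} applies. Hence $\E\ip{Y_1}{X_1}\ge\E\ip{Y_1}{\nabla\varphi_1(Y_1)}$. Uniqueness in Brenier's theorem \cite[Theorem 2.12]{Vil03} gives $X_1=\nabla\varphi_1(Y_1)$.

\emph{Step 3: earlier times.} Apply \eqref{eq:ver2} along a maximizing sequence in Lemma \ref{lem:dual}. This gives regular functions $u^n$, convex in space, with
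\[
\E\int_0^1\Gamma\big(t,X_t,v_t,\nabla u_t^n(X_t)\big)\,\dd t\to0 .
\]
Along a subsequence the integrand tends to zero a.e. The function $\Gamma(t,X_t,v_t,\cdot)$ is continuous and coercive, and $Y_t$ is its only zero. So for a.e.\ $t$ we have $\nabla u^n_t(X_t)\to Y_t$ a.s.

Cyclical monotonicity of the support is preserved under weak convergence. Hence $\Law(Y_t,X_t)$ has cyclically monotone support for a.e.\ $t$, and by right-continuity for all $t<1$. By Rockafellar's theorem, $X_t\in\partial\varphi_t(Y_t)$ a.s.\ for a proper lower semicontinuous convex $\varphi_t$. For $t>0$ the variable $Y_t$ has a density, so $X_t=\nabla\varphi_t(Y_t)$.

\emph{Step 4: absence of jumps.} Let $T$ be a Borel function such that $T(t,Y_t)$ is the conditional expectation of $X_t$ given $(t,Y_t)$ under $\PP\otimes\dd t$. For a.e.\ $t$ we have $T(t,Y_t)=\E[X_t|Y_t]=X_t$. So the drift of $Y$ is $\bar b(t,Y_t)$ with $\bar b(t,y)=\nabla_xH(t,T(t,y),y)$.

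By Steps 2 and 3, right-continuity at $0$, and \eqref{eq:EL}, the martingale $\xi+M_t=X_t-\int_0^tv_s\,\dd s$ is adapted to the augmented filtration of $Y$ on all of $[0,1]$. Proposition \ref{prop:SDE}(iii) gives $\xi+M=f(Y_0)+\int\sigma\,\dd B$. In particular $M_0$ is a function of $\xi$, so $M_0=\E[M_0|\xi]=0$. Thus $X\in\mc D(\mu,\nu)$ and $X_0=\xi$, and \eqref{eq:EL} is \eqref{eq:Ham}.

Finally, let $E\in\mc F_0$ be independent of $\xi$ with $\PP(E)>0$. Under $\PP(\cdot|E)$ the process $B$ is still a Brownian motion, and $Y$ has the same drift $\bar b$ and the same initial law. By Proposition \ref{prop:SDE}(ii), $\Law(Y,B)$ is unchanged. Since $X$ is a function of $Y$, so is $\Law(X,B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Put $c_0=\frac\lambda2(m_2(\nu)-m_2(\mu))$. Exchanging two suprema shows that
\begin{equation}\label{eq:C}
\mc C(x,\rho)=\frac\lambda2\big(m_2(\rho)-|x|^2\big)+\sup_{\phi\in\Phi}\big\{(S\phi)^*(x)-\rho(\phi^*)\big\}.
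\end{equation}
Each function in braces is continuous on $\R^d\times\mc P_2(\R^d)$, which is separable in the Wasserstein metric. So $\mc C$ is lower semicontinuous, and by Lindel\"of's theorem the supremum can be taken over a fixed countable subset of $\Phi$. Integrating \eqref{eq:C} gives, for all $\beta\ge0$ and $\pi\in\Pi(\mu,\nu)$,
\begin{equation}\label{eq:weak}
c_0+\sup_\Phi D\le\int\mc C(x,\pi_x)\,\mu(\dd x).
\end{equation}

Let $\beta>0$. For $X\in\mc R(\mu,\nu)$ and $\pi=\Law(\xi,X_1)$, apply \eqref{eq:ver1} to the countable family. Together with \eqref{eq:JA}, this gives
\begin{equation}\label{eq:static}
\int\mc C(x,\pi_x)\,\mu(\dd x)\le J(X).
\end{equation}
If $X$ is a minimizer, then $J(X)=c_0+\sup_\Phi D$ by Lemma \ref{lem:dual}, and $J(X)=V(\mu,\nu)=\mc{BB}(\mu,\nu)$ by Proposition \ref{prop:structure}. With \eqref{eq:weak} and \eqref{eq:static}, this proves the theorem for $\beta>0$.

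For $\beta=0$ we display the dependence on $\beta$ by a superscript. As functions of $\beta\in\R$, both $V^\beta(\mu,\nu)$ and $\mc{BB}^\beta(\mu,\nu)$ are infima of affine functions. They are even, since $(B,\sigma)$ can be replaced by $(-B,-\sigma)$, and they are finite and equal for $\beta\ne0$. By concavity they are finite and continuous on $\R$ and maximal at $0$. Also $S^\beta\phi\downarrow S^0\phi$ implies $(S^\beta\phi)^*\uparrow(S^0\phi)^*$ and $\mc C^\beta\uparrow\mc C^0$ as $\beta\downarrow0$. By monotone convergence,
\[
\mc{BB}^0(\mu,\nu)=V^0(\mu,\nu)=c_0+\sup_{\beta>0}\sup_\Phi D^\beta=c_0+\sup_\Phi D^0 .
\]
Now take a minimizer $X$ of $J^0$ and let $\beta\downarrow0$ in \eqref{eq:static}. This gives equality in \eqref{eq:weak} for $\pi=\Law(\xi,X_1)$.
\end{proof}

Taking $\mu=\delta_x$ in this proof, we record that for all $\lambda,\beta\ge0$
\begin{equation}\label{eq:CV}
\mc C(x,\rho)=V(\delta_x,\rho).
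\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Existence and part (ii) follow from Lemma \ref{lem:compact} and Proposition \ref{prop:structure}. Since $\mc{BB}=V$, the equal mixture of two minimizers of \eqref{eq:DOT} is a relaxed minimizer. The event selecting the first of them belongs to $\mc F_0$ and is independent of $\xi$. It is therefore independent of $(X,B)$, which says that the two minimizers have the same law.

The same argument shows that the convex function $\mc C(x,\cdot)$ is strictly convex. Indeed, if it is affine between $\rho$ and $\rho'$, then by \eqref{eq:CV} the equal mixture of the minimizers for $(\delta_x,\rho)$ and $(\delta_x,\rho')$ is optimal for its own marginals. Its two components then have the same law, so $\rho=\rho'$. Hence the static minimizer is unique, and by \eqref{eq:static} it is $\Law(X_0,X_1)$.

For the Markov property fix $s\in(0,1)$. By Step 4 above, we can realize $(X,v,\sigma,B)$ on the path space of $Y$. Take two copies $X,X'$ with $X_s=X_s'$ that are conditionally independent given this common value. Follow the first copy up to time $s$, and the coefficients and Brownian increments of the second afterwards. Use the augmentation of the filtration given by $\mc F_t$ for $t<s$ and by $\mc F_s\vee\mc F_t'$ for $t\ge s$. For $t\ge s$, the fields $\mc F_s$ and $\mc F_1'$ are conditionally independent given $\mc F'_t$, so the concatenated noise is a Brownian motion in this filtration. The new process lies in $\mc D(\mu,\nu)$ and has the same cost as $X$, hence the same law. By construction, its past and future are conditionally independent given its value at $s$.
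\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Here $H$ does not depend on $x$. Duhamel's formula gives $S\phi(y)=\eta_y(\phi)+g(y)$ with $\eta_y=\Law(y+\beta B_1)$, and this passes to the limit $\beta=0$. For $\rho,\eta\in\mc P_2(\R^d)$ we have
\[
\MCov(\rho,\eta)\le\inf_{\phi\in\Phi}\{\rho(\phi^*)+\eta(\phi)\}\le\inf_{h\in C_c^\infty}\{\rho(\psi_h)+\eta(\psi_h^*)\}=\MCov(\rho,\eta).
\]
The first step is the Fenchel--Young inequality and the second is Lemma \ref{lem:approx}. The third is Kantorovich duality, obtained by applying the Fenchel--Moreau theorem to $\frac12\mc T_2(\cdot,\eta)$ as in Lemma \ref{lem:dual}. Thus
\[
\MCov_y(\rho)=\ip y{\mean(\rho)}+\beta\MCov(\rho,\gamma)+g(y),
\]
and the formula for $\mc C$ follows. For $L=\alpha|v|^2$ we have $g(y)=\frac{|y|^2}{4\alpha}+\frac{\beta^2d}{8\alpha}$, so Theorem \ref{thm:1} gives \eqref{eq:local}.

(b) For $X\in\mc R(\delta_x,\rho)$ put $Z=x+\int_0^1v_t\,\dd t+\frac\beta\lambda B_1$. Then $X_1-Z=M_1-\frac\beta\lambda B_1$ is centered, and
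\[
J(X)+\frac{\beta^2d}{2\lambda}=\E\int_0^1L(t,v_t)\,\dd t+\frac\lambda2\|X_1-Z\|^2 .
\]
By \eqref{eq:CV} this proves the inequality $\ge$. Conversely, let $v$ be such that $\E Z=\mean(\rho)$. Enlarge $\mc F_1$ to carry $\zeta\sim\rho$ optimally coupled with $Z$. Then $M_t=\frac\beta\lambda B_t+\E[\zeta-Z|\mc F_t]$ defines an element of $\mc R(\delta_x,\rho)$ with $X_1=\zeta$, and the same identity proves $\le$.

(c) For $X\in\mc R(\delta_x,\rho)$ the path $z_t=\E X_t$ joins $x$ to $\mean(\rho)$. By Jensen's inequality its action is at most $J(X)$. Conversely, any such path followed by a martingale jump to $\rho$ at time $1$ is a relaxed process whose cost is the action. We conclude by \eqref{eq:CV}.
\end{proof}

\begin{remark}
Let $d=1$ and $\lambda=\beta=0$. For $L=v^2+x^2$, Corollary \ref{cor}(c) gives $\mc{BB}(\delta_0,\gamma)=0$, while a continuous process of zero cost vanishes identically. So Theorem \ref{thm:2} fails for $\beta=0$.

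Without convexity in $x$, the static cost need not be barycentric. For $L=v^2+\cos^2(\pi x/2)$, a jump at time $0$ shows that $\mc C(0,\frac12\delta_{-1}+\frac12\delta_1)=0$. On the other hand, $\mc C(0,\delta_0)>0$. Indeed, this value is attained, and zero cost would force $v=0$ and hence $X=0$, which costs $1$.
\end{remark}

\end{document}
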